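# Zero-temperature particle consensus can find a min-max solution and then lose it, however large the population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghi, Huang and Qiu introduced a two-population consensus method for sequential min-max problems and proved that its mean-field model reaches any prescribed accuracy. We show that this guarantee does not extend to the long-time behavior of the particle algorithm. We consider the time-discrete scheme with Gaussian initial data, anisotropic noise, updates that contract in first moment, and inner dimension at least two. For every $\delta>0$ we construct one objective that satisfies all hypotheses of the mean-field theorem and has the following property. For weight parameters $\alpha=\beta=\infty$ and every large population size $N$, with probability at least $1-\delta$, the swarm comes within mean distance $N^{-c}$ of the solution, leaves it, and converges to a point that is suboptimal by a fixed amount. The departure time is of order $\log N$, and we locate it up to a bounded number of steps. For finite $\alpha,\beta\ge N^C$ the same departure occurs and persists at least until a step of order $\log\min(\alpha,\beta)$.

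## 1. Introduction

### 1.1. Motivation

In the sequential problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\mathcal E(x,y),$$
a candidate $x$ is judged by the envelope $\overline{\mathcal E}(x)=\max_y\mathcal E(x,y)$. A global min-max solution consists of a minimizer $x^*$ of $\overline{\mathcal E}$ and a best response $y^*$ to it. It need not be a saddle point, so other candidates may do better than $x^*$ against $y^*$. To reject them, an algorithm needs responses other than $y^*$.

The consensus-based optimization (CBO) method of Borghi, Huang and Qiu [3] keeps $N$ candidates and $N$ responses. Their convergence theorem covers the following objectives.

**Definition 1.1.** We call $\mathcal E$ *admissible* if it is bounded and Lipschitz, $\overline{\mathcal E}(x)=\mathcal E(x,\bar y(x))$ for a bounded Lipschitz map $\bar y$, and there are $x^*$, $c>0$ and $p\ge1$ such that, for all $x,y$,
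$$\overline{\mathcal E}(x)-\mathcal E(x,y)\ge c\min(|y-\bar y(x)|,1)^p,\qquad \overline{\mathcal E}(x)-\overline{\mathcal E}(x^*)\ge c\min(|x-x^*|,1)^p .$$
We write $\bar c_1$ for the Euclidean Lipschitz constant of $\bar y$.

An admissible objective has the unique solution $(x^*,\bar y(x^*))$ and satisfies conditions (i)–(vii) of [3, Assumption 1] with $\nu=1/p$. Suppose that the drift and noise parameters satisfy $2\lambda>\sigma^2$, that $\bar c_1$ is small, and that the initial law is Gaussian. Then, for large weight parameters $\alpha,\beta$, the mean-square error of the mean-field process decays exponentially until it reaches a prescribed level [3, Theorem 3.4].

In computations $N$ is finite, the answer is read at the last step, and $\alpha,\beta$ far exceed $N$. A typical choice in [3] is $N=25$, $\alpha=\beta=10^4$. On one benchmark the authors observe a deterioration for still larger $\alpha,\beta$, and they conjecture that the particles then lose the guarantees of the mean-field model.

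We ask whether a large population prevents such a loss when $\alpha=\beta=\infty$. For pure minimization it does: the best particle does not move, so the output is never worse than the best initial sample. We show that for min-max problems it does not.

### 1.2. Literature review

CBO originates in [12, 6], and its mean-field global convergence was proved in [7]. A discrete scheme driven by the best particle is studied in [4], and long-time guarantees for a finite-particle minimization scheme are given in [2]. Variants with several populations were proposed for saddle points [10] and multi-level problems [8].

The work closest to ours is that of Huang and Warnett [11]. For the dynamics of [3], they prove a quantitative mean-field limit at fixed $\alpha,\beta$ on a fixed time interval. Bayraktar, Ding, Ekren and Zhou [1] obtain a uniform-in-time limit for a cut-off version of the saddle-point scheme [10], when $\lambda/\sigma^2$ is exponentially large in $\alpha,\beta$. Neither result addresses the long-time behavior when $\alpha,\beta$ are large compared with $N$.

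In co-evolutionary computation, the loss of useful opponents is known as forgetting, and archives are a classical remedy [13]. Hevia Fajardo, Lehre and Lin [9] prove that a simple co-evolutionary algorithm finds and then forgets the solution of a discrete bilinear game, on which it cycles. In our example the populations are arbitrarily large, and they reach consensus at a wrong point.

### 1.3. Contribution

Let the step parameters and dimensions satisfy Assumption 1 below, and let $\delta>0$. We construct an admissible objective, with $\bar c_1$ as small as desired, on which the scheme with $\alpha=\beta=\infty$ and standard Gaussian initial data behaves as follows for all large $N$, with probability at least $1-\delta$ (Theorem 3.6). The consensus point is accurate to $N^{-c}$ until step
$$\frac{\log N-\frac12\log\log N}{\log(1/\gamma_1)}+O(1),$$
where $\gamma_1<1$ is explicit. It is wrong at every later step, and the whole swarm converges to a wrong point. The objective does not depend on $N$. Thus, under the hypotheses of [3], the long-time error at zero temperature admits no bound that vanishes as $N\to\infty$. Theorem 4.1 transfers the departure to finite $\alpha,\beta\ge N^C$, on a finite horizon.

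The objective has a decoy region of candidates that do well against $y^*$. They are refuted only by responses in a small box. An outlying candidate needs one large coordinate to visit the decoy, whereas a response needs $d_2$ large coordinates to visit the box. Noise alone therefore stops supplying the box too early. The pairing of particles in [3] compensates for a while, because candidates in the decoy pull their partners into the box. We show that this supply fails while the decoy is still occupied, and that the box is then never found again.

Section 2 describes the scheme and proves two facts about a single population. Section 3 contains the construction and the main theorem, and Section 4 treats finite $\alpha,\beta$. One technical proof is deferred to the Appendix.

## 2. The particle dynamics

Throughout, $|\cdot|$ is the $\ell^1$ norm, $|\cdot|_\infty$ is the maximum norm, and $\odot$ is the coordinatewise product. With anisotropic noise, the Euler–Maruyama scheme of [3, Section 4] reads
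$$X^i_{k+1}=m_k+A^i_k\odot(X^i_k-m_k),\qquad Y^i_{k+1}=t^i_k+B^i_k\odot(Y^i_k-t^i_k),\qquad i=1,\dots,N. \tag{2.1}$$
The entries of the *multipliers* $A^i_k$ and $B^i_k$ are independent copies of
$$A\sim\mathcal N(1-\lambda_1\Delta t_1,\sigma_1^2\Delta t_1)\quad\text{and}\quad B\sim\mathcal N(1-\lambda_2\Delta t_2,\sigma_2^2\Delta t_2),$$
respectively, with $\sigma_1,\sigma_2>0$. The consensus points are
$$t^i_k=\frac{\sum_jY^j_k\,e^{\beta\mathcal E(X^i_k,Y^j_k)}}{\sum_je^{\beta\mathcal E(X^i_k,Y^j_k)}},\qquad m_k=\frac{\sum_iX^i_k\,e^{-\alpha\mathcal E(X^i_k,t^i_k)}}{\sum_ie^{-\alpha\mathcal E(X^i_k,t^i_k)}} .$$

At *zero temperature*, that is for $\alpha=\beta=\infty$, the target $t^i_k$ is the particle $Y^j_k$ maximizing $\mathcal E(X^i_k,\cdot)$. The point $m_k$ is then the particle $X^i_k$ minimizing $\max_j\mathcal E(X^i_k,Y^j_k)$, which is also the output rule of [3]. Ties go to the smallest index.

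All initial coordinates are independent standard Gaussians, and $\mathcal F_k$ is generated by them and by the multipliers used before step $k$. We drop the index $i$ when it plays no role. Set
$$\gamma_1=\inf_{s>0}\mathbb E|A|^s,\qquad\gamma_2=\inf_{s>0}\mathbb E|B|^s .$$

**Assumption 1.** $\mathbb E|A|<1$, $\ \mathbb E|B|<1$, $\ d_2\ge2$, and $\gamma_2^{d_2}<\gamma_1$.

*Remark 2.1.* If both populations use the same parameters, the last condition follows from the others. The first two then hold whenever $\lambda^2\Delta t<2\lambda-\sigma^2$. They also hold for the values $(\lambda,\sigma,\Delta t)=(1,1.5,0.1)$ used in [3], for which $\mathbb E|A|\approx0.91$. For unequal parameters, the last condition holds once $d_2$ is large.

Under Assumption 1 the two infima are attained at some $s_1,s_2>0$. Put $v_1=-\mathbb E\log|A|$ and $v_2=-\mathbb E\log|B|$. Jensen's inequality gives $e^{-v_1s_1}\le\gamma_1$ and $e^{-v_1}\le\mathbb E|A|$, and likewise for $B$. Define
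$$\mu_k=(k+1)^{-1/2}\gamma_1^k,\qquad\text{so that}\qquad\tfrac12\gamma_1\mu_k\le\mu_{k+1}\le\gamma_1\mu_k .$$
Let $\widetilde X^i_k=X^i_0\odot A^i_0\odot\dots\odot A^i_{k-1}$ be the trajectory obtained when the consensus point is held at $0$. Define $\widetilde Y^i_k$ in the same way.

**Lemma 2.1.** For every nondegenerate compact interval $I\subset(0,\infty)$ there are $c,C>0$ such that $c\mu_k\le\mathbb P(\widetilde X_{k,l}\in I)\le C\mu_k$ for all $k$ and every coordinate $l$. Moreover, $\mathbb P(\sup_k|\widetilde X_{k,l}|\le z)>0$ for every $z>0$.

*Proof.* We use the classical exponential tilting argument. Reweight the laws of $X_{0,l}$ and of each multiplier by $|\cdot|^{s_1}$, and write $\widehat{\mathbb P}$ for the normalized law. By the symmetry of $X_{0,l}$, the probability in question is comparable to $\gamma_1^k\,\widehat{\mathbb P}(\log|\widetilde X_{k,l}|\in\log I)$.

Under $\widehat{\mathbb P}$ the increments $\log|A|$ are nonlattice and have finite variance $\varsigma^2$. They are centered, because $s_1$ is a minimizer. For sums $S_k$ of such increments, Stone's local limit theorem [14] states that
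$$\sqrt k\,\widehat{\mathbb P}(S_k\in z+I')=(2\pi\varsigma^2)^{-1/2}\operatorname{length}(I')\,e^{-z^2/(2\varsigma^2k)}+o(1)$$
uniformly in $z$, for each bounded interval $I'$. Integrating over the initial value proves the first claim for large $k$. For the remaining $k$ it holds because the probability is positive.

The second claim follows from the maximal inequality for the supermartingale $|\widetilde X_{k,l}|$, on the event $|X_{0,l}|\le z/2$. ∎

**Lemma 2.2.** Let $Z^j_{k+1}=n_k+B^j_k\odot(Z^j_k-n_k)$ for $j=1,\dots,N$, where $n_k$ is a particle of least norm. Then $|n_k|$ is nonincreasing and, for given initial positions,
$$\mathbb E\sum_{k\ge0}\Big(N|n_{k+1}-n_k|+\sum_j|Z^j_k-n_k|\Big)\le C\sum_j|Z^j_0|,$$
with $C$ independent of $N$. In particular, the particles converge almost surely to a common limit. The same holds with $A$ in place of $B$.

*Proof.* The particle at $n_k$ is still there at step $k+1$, which gives monotonicity. At step $k+2$ it is at $n_{k+1}+B_{k+1}\odot(n_k-n_{k+1})$. For real $z,z'$,
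$$\min_{\theta\in[0,1]}|z'+\theta(z-z')|=\tfrac12\big(|z|+|z'|-|z-z'|\big).$$
Given $\mathcal F_{k+1}$, with probability at least $c$ every entry of $B_{k+1}$ is within $1/4$ of the minimizing $\theta$ for its coordinate. In that case $|n_{k+2}|\le|n_k|-\frac14|n_{k+1}-n_k|$. Hence $\mathbb E|n_{k+1}-n_k|\le C\,\mathbb E(|n_k|-|n_{k+2}|)$, and the sum over $k$ is at most $C|n_0|\le\frac CN\sum_j|Z^j_0|$.

It remains to sum the inequality
$$\mathbb E|Z^j_{k+1}-n_{k+1}|\le\mathbb E|B|\;\mathbb E|Z^j_k-n_k|+\mathbb E|n_{k+1}-n_k|$$
over $j$ and $k$. ∎

## 3. Loss of the solution at zero temperature

In this section Assumption 1 holds, $\alpha=\beta=\infty$, and $d=d_2$. We fix the parameters of the construction in the following order.

1. Set $b=1/(6\max(d_1,d_2))$ and $a=2b$, and take an integer $p\ge\max(6/a,\,2s_2+2)$.
2. Take $r\in(0,1/8]$ satisfying (3.9) below. That condition involves only $d$ and the laws of $A$ and $B$.
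3. Take any $\kappa\in(0,1]$. We work with $Y^i_0\sim\mathcal N(0,\kappa^{-2}I)$ and rescale $y$ at the end.
4. Take $w>0$ small, and put $\eta=w^{4d}$ and $L_w=\log(1/w)$.

In the estimates on the dynamics, $c$ and $C$ do not depend on $w$, $N$ or $k$. We always take $N$ large depending on $w$, and $o(1)$ refers to $N\to\infty$ at fixed $w$.

### 3.1. The objective

Let $e_1$ be the first unit vector of $\mathbb R^{d_1}$, let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and put $\varphi(z)=z/(1+z)$. With $u=u(x)=|x-e_1|/r$, define
$$f(x)=\begin{cases}\eta(u-1),&u\le1,\\(u-1)\varphi(|x|),&1\le u\le2,\\ \varphi(|x|),&u\ge2,\end{cases}\qquad\begin{aligned}g(y)&=\eta\,\varphi(|y|^p),\\ \chi(x)&=\min\{1,(4-u)_+\},\\ \Lambda(x)&=w^{-1}+\eta^{-1}\min\{1,(u-2)_+\},\end{aligned}$$
and
$$\mathcal E(x,y)=f(x)+\max\big\{-g(y),\ \chi(x)^p-\Lambda(x)\,|y-\chi(x)\mathbf 1|_\infty\big\}. \tag{3.1}$$
Write $\mathcal E_0(x,y)=f(x)-g(y)$, and call a pair $(x,y)$ *active* if $\mathcal E(x,y)\ne\mathcal E_0(x,y)$. Let
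$$\mathcal R=\{u<4\},\qquad\mathcal D=\{u\le\tfrac12\},\qquad Q^\pm=\{y:|y-\mathbf 1|_\infty\le w(1\pm2\eta)\}.$$
The set $\mathcal D$ is the decoy and $Q^-$ is the refuting box. For $3<u<4$, a thin ridge carries the best response continuously from $0$ to $\mathbf 1$. Note that $x_1\in(\frac12,\frac32)$ on $\mathcal R$.

**Lemma 3.1.** For small $w$ the following hold.

(i) $\mathcal E$ is admissible, with solution $(0,0)$, $\bar y=\chi\mathbf 1$ and $\bar c_1\le\sqrt{d_1d_2}/r$. Moreover, $\overline{\mathcal E}(0)=0$ and $\overline{\mathcal E}\ge\frac12$ on $\{u\le2\}$.

(ii) If $(x,y)$ is active, then either $u\le3$ and $y\in Q^+$, or $3<u<4$ and $|y-\chi\mathbf 1|_\infty<4\eta\chi^p$.

(iii) If $u(x)\le2$ and $y\in Q^-$, then $\mathcal E(x,y)\ge\eta$, and $\mathcal E(x,y)>\mathcal E(x,y')$ for every $y'\notin Q^-$.

*Proof.* Put $\zeta=|y-\chi\mathbf 1|_\infty$. The functions $f,g,\chi,\Lambda$ are bounded and Lipschitz, and $\mathcal E=\mathcal E_0$ for $|y|_\infty\ge2$. So $\mathcal E$ is bounded and Lipschitz.

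Its envelope $f+\chi^p$ is attained at $\chi\mathbf 1$. The envelope is at least $1-\eta$ for $u\le2$, and at least $\varphi(|x|)$ elsewhere. Since $\zeta\le\chi+|y|$,
$$\overline{\mathcal E}(x)-\mathcal E(x,y)=\min\{\chi^p+g(y),\Lambda\zeta\}\ge\min\{\eta\,\varphi((\zeta/2)^p),\zeta\}.$$
This proves (i).

An active pair satisfies $\Lambda\zeta<\chi^p+g(y)$. For $u\le3$ this gives $\zeta<w(1+\eta)$. For $u>3$ it gives $\zeta<\eta(\chi^p+g(y))\le1$. In that case $g(y)\le\eta(2d)^p(\chi^p+\zeta^p)\le\chi^p+\zeta$, and so $\zeta<4\eta\chi^p$. In particular $\chi>0$, which proves (ii).

For $u\le2$, the second entry of the maximum in (3.1) is at least $2\eta$ exactly on $Q^-$, and the first entry is nonpositive. As $f\ge-\eta$, (iii) follows. ∎

### 3.2. An auxiliary process

Fix $\varrho$ with $\max(\mathbb E|A|,\mathbb E|B|)<\varrho<1$, and set
$$k_0=\max\{k:N\mu_k\ge w^{-d}/L_w\},\qquad k_1=\max\{k:N\mu_k\ge w^{-1/6}\},\qquad K=\Big\lceil\frac{2\log N}{\log(1/\varrho)}\Big\rceil .$$
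Then $1<k_0<k_1<K$. Each of $N\mu_{k_0}$ and $N\mu_{k_1}$ exceeds its defining threshold by a factor of at most $2/\gamma_1$. Both $k_0$ and $k_1$ differ from
$$k_N=\frac{\log N-\frac12\log\log N}{\log(1/\gamma_1)}$$
by an amount that is bounded in $N$.

Let $\tau$ be the first step at which $Q^-$ contains no $Y$-particle, or $k_1$ if that comes earlier. The *auxiliary process* follows (2.1), with consensus points computed from $\mathcal E$ for $k<\tau$ and from $\mathcal E_0$ for $k\ge\tau$. It coincides with the true process if none of its pairs $(X^i_k,Y^j_k)$ with $k\ge\tau$ is active. All estimates below concern the auxiliary process.

Let $n_k$ be the $Y$-particle of least norm. Call the index $i$ *engaged* at step $k$ if $k<\tau$ and $X^i_k\in\mathcal R$, and *free* otherwise. By Lemma 3.1(ii), a free index has $t^i_k=n_k$. Every target either has least norm or satisfies $|t^i_k|_\infty\le2$.

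Put $\epsilon^X_k=N^{-a}e^{-v_1k}$ and $\epsilon^Y_k=N^{-a}e^{-v_2k}$, and define
$$G_k=\Big\{\text{for all }j\le k:\ |n_j|\le\epsilon^Y_j,\ \text{and }\min_i|X^i_j|\le\epsilon^X_j\text{ if }j<\tau\Big\},\qquad H_k=G_k\cap\{k<\tau\}.$$
These events are $\mathcal F_k$-measurable and decrease with $k$. Let $G_{-1}$ and $H_{-1}$ be the whole space.

On $H_k$, every candidate in $\mathcal R$ has $\max_j\mathcal E(X^i_k,Y^j_k)\ge\eta$. This follows from Lemma 3.1(iii) if $u\le2$, and from $f\ge1/3$ otherwise. Outside $\mathcal R$ this maximum equals $\varphi(|X^i_k|)-g(n_k)$. Since $N^{-a}<\eta$, we obtain
$$|m_k|=\min_i|X^i_k|\le\epsilon^X_k\qquad\text{on }H_k. \tag{3.2}$$

The next statement says that neither population freezes prematurely. It is proved in the Appendix.

**Proposition 3.2.** $\mathbb P(G_K)=1-o(1)$.

We compare the particles with processes that are independent across $i$. Define coordinatewise
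$$\begin{aligned}W_{0,l}&=0,&W_{k+1,l}&=|A_{k,l}|W_{k,l}+|1-A_{k,l}|\,\epsilon^X_k,\\ U_{0,l}&=|Y_{0,l}|,&U_{k+1,l}&=|B_{k,l}|U_{k,l}+2|1-B_{k,l}| .\end{aligned}$$
Then $|X_{k,l}-\widetilde X_{k,l}|\le W_{k,l}$ on $H_{k-1}$, and $|Y_{k,l}|\le U_{k,l}$ on $G_{k-1}$. The coordinates of $U$ are independent of each other and of $(\widetilde X,W)$.

We shall use the elementary inequality
$$(z+z')^s\le(1+\theta)z^s+C_{s,\theta}\,z'^s\qquad(z,z'\ge0,\ s,\theta>0). \tag{3.3}$$
It shows that $\mathbb EU_{k,l}$ and $\mathbb EU_{k,l}^{s_2}$ are bounded in $k$. It also gives $\mathbb EW_{k,l}^{s_1}\le C_\theta\,kN^{-as_1}(1+\theta)^k\gamma_1^k$. Choosing $\theta$ so small that $(1+\theta)^K\le N^{as_1/2}$, we get
$$\mathbb P(|W_k|>r/4)=o(1)\,\mu_k\qquad\text{uniformly in }k\le K. \tag{3.4}$$

Let $S_k=\{\widetilde X_{k,1}\in[\frac14,2]\}\cup\{|W_k|>r/4\}$. By Lemma 2.1 and (3.4),
$$H_{k-1}\cap\{X_k\in\mathcal R\}\subset S_k,\qquad\mathbb P(S_k)\le C\mu_k\qquad(k\le K). \tag{3.5}$$
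Finally, we take first moments in (2.1). The consensus points contribute at most $C(\epsilon^X_k+\epsilon^Y_k+\mu_k)$ at step $k$, by (3.2) and (3.5). Hence
$$\mathbb E\big[|X_k|;H_{k-1}\big]+\mathbb E\big[|Y_k|;G_{k-1}\big]\le C\varrho^k\qquad(k\le K). \tag{3.6}$$

### 3.3. Occupation of the refuting box

A response that is pulled toward the box on two consecutive steps lands in it with probability of order at least $(wL_w)^d$. This exceeds the volume of the box by a logarithmic factor. As a result, the box stays occupied until accidental visits to it have become unlikely.

**Proposition 3.3.** We have
$$\mathbb P(G_K,\ \tau\le k_0)\le C/L_w+o(1),\qquad\mathbb P(G_K,\ \text{no }X^i_\tau\text{ lies in }\mathcal D)\le Cw^{1/6}+o(1).$$

*Proof.* Choose $R$ with $\mathbb P(|U_k|\le R)\ge1/2$ for all $k$. For $1\le k\le K$, let $E^i_k$ be the event that
$$|U^i_{k-1}|\le R,\qquad u(\widetilde X^i_j)\le\tfrac14\ \text{ and }\ |W^i_j|\le\tfrac r4\quad\text{for }j=k-1,k .$$
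These events are independent across $i$. On $H_{k-1}\cap E^i_k$, both $X^i_{k-1}$ and $X^i_k$ lie in $\mathcal D$.

Apply the first part of Lemma 2.1 to the first coordinate and the second part to the others. This gives $\mathbb P(u(\widetilde X_{k-1})\le\frac14)\ge c\mu_k$. From any point of $\{u\le\frac14\}$, the process $\widetilde X$ stays in that set for one more step with probability at least $c$. With (3.4) we obtain $\mathbb P(E^i_k)\ge c\mu_k$.

Clearly $\mathbb P(\tau=0)=o(1)$. The second claim now follows from
$$\sum_{k=1}^{k_1}e^{-cN\mu_k}\le\frac C{N\mu_{k_1}}\le Cw^{1/6}.$$

For the first claim, suppose that $H_k$ holds and $X^i_k\in\mathcal D$. Then $t^i_k\in Q^-$ by Lemma 3.1(iii). In coordinate $l$, the side of $Q^-$ contains an interval of length $w/2$ with endpoint $t^i_{k,l}$. The point $Y^i_{k+1,l}$ falls in this interval when $B^i_{k,l}$ has the appropriate sign and $|B^i_{k,l}|\,(|Y^i_{k,l}-1|+w)\le w/2$. Therefore
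$$\mathbb P(Y^i_{k+1}\in Q^-\mid\mathcal F_k)\ge c\prod_{l=1}^d\frac w{w+|Y^i_{k,l}-1|}. \tag{3.7}$$
For $k=0$, this and the independence of the initial pairs give $\mathbb P(G_K,\tau=1)=o(1)$.

For $k\ge1$, on $H_k\cap E^i_k$ the previous target was also in $Q^-$. Hence $|Y^i_{k,l}-1|\le w+(R+2)|B^i_{k-1,l}|$. On $H_k$, the left side of (3.7) is thus at least
$$\xi_i=c\,\mathbb 1_{E^i_k}\prod_{l=1}^d\frac w{w+|B^i_{k-1,l}|}$$
for every $i$. The $\xi_i$ are i.i.d., and $B^i_{k-1}$ is independent of $E^i_k$. So $\mathbb E\xi_i\ge c\mu_k(wL_w)^d$. The particles move independently given $\mathcal F_k$, whence
$$\mathbb P(H_k,\ \text{no }Y^i_{k+1}\text{ lies in }Q^-)\le\mathbb E\prod_i(1-\xi_i)\le\exp\big(-cN\mu_k(wL_w)^d\big).$$
The sum over $1\le k<k_0$ is at most $C/\big(N\mu_{k_0}(wL_w)^d\big)\le CL_w^{1-d}\le C/L_w$. ∎

We next bound the visits to the box and to the ridge. For now we leave out the tip of the ridge and consider
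$$\mathcal T=\bigcup_{4N^{-a}\le z\le1}\{y:|y-z\mathbf 1|_\infty<4\eta z^p\}.$$

**Proposition 3.4.** The probability that $G_K$ holds and that, for some $k\in[k_0,K)$, an index that is free at step $k$ has $Y^i_{k+1}\in Q^+\cup\mathcal T$ is at most $C/L_w$.

*Proof.* Write $s=s_2$, and fix $\gamma'\in(\gamma_2,\gamma_1^{1/d})$. Given $\mathcal F_k$, the coordinates of $Y_{k+1}$ are independent. By (3.3),
$$\mathbb E\big[|Y_{k+1,l}|^s\mid\mathcal F_k\big]\le\gamma'|Y_{k,l}|^s+C'|t_{k,l}|^s .$$
Put $C_*=C'/(\gamma'-\gamma_2)$ and $\psi_k=\prod_l\big(|Y_{k,l}|^s+C_*(\epsilon^Y_k)^s\big)$.

On $G_k$, a free index satisfies $\mathbb E[\psi_{k+1}\mid\mathcal F_k]\le\gamma'^d\psi_k$, because $e^{-v_2s}\le\gamma_2$. For an engaged index, this conditional expectation is at most $C\,\mathbb 1_{S_k}\prod_l(1+U_{k,l}^s)$. Since $U$ is independent of $S_k$, (3.5) yields
$$\mathbb E[\psi_{k+1};G_{k+1}]\le\gamma'^d\,\mathbb E[\psi_k;G_k]+C\mu_k .$$
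Now $\gamma'^d<\gamma_1$ and $\mu_{k-j}\le\sqrt{j+1}\,\gamma_1^{-j}\mu_k$. It follows that $\mathbb E[\psi_k;G_k]\le C\mu_k$ for $k\le K$.

The density of $B$ at $z$ is at most $C|z|^{-s-1}$. Every $y\in Q^+\cup\mathcal T$ has $y_l\ge2N^{-a}$ for all $l$, and $|n_k|\le N^{-a}$ on $G_k$. Thus, on $G_k$, a free index satisfies
$$\mathbb P(Y_{k+1}\in Q^+\cup\mathcal T\mid\mathcal F_k)\le C\psi_k\int_{Q^+\cup\mathcal T}\prod_ly_l^{-s-1}\,dy .$$
The integral over $Q^+$ is at most $Cw^d$. On $\mathcal T$, every coordinate is at least $y_1/4$ and lies within $C\eta y_1^p$ of $y_1$. As $p\ge2s+2$ and $d\ge2$, the integral over $\mathcal T$ is at most
$$C\int_0^2y_1^{-d(s+1)}(\eta y_1^p)^{d-1}\,dy_1\le C\eta .$$
A union bound over $i$ and $k$ gives $Cw^dN\sum_{k\ge k_0}\mu_k\le C/L_w$. ∎

Engaged particles cluster around their targets, so the preceding density bound does not apply to them. We use negative moments instead.

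**Proposition 3.5.** Outside an event of probability $Cw^{1/6}$, the following hold on $G_K$.

(i) No index that is engaged at a step $k\ge k_0$ has $Y^i_{k+1}\in(Q^+\setminus Q^-)\cup\mathcal T$.

(ii) No index that is engaged at step $k_1-1$ has $Y^i_{k_1}\in Q^-$.

*Proof.* Define
$$\Phi(y)=1+\Phi_0(y)+\sum_{l=1}^d\ \sum_{h\in\{1-w,\,1,\,1+w\}}|y_l-h|^{-1/3},\qquad\Phi_0(y)=\Big(\frac{(|y_1|-N^{-a})_+}{|y_1-y_2|}\Big)^{1/3}.$$
By induction on $k$, almost surely none of the denominators vanishes at $Y_k$. We claim that there is $C_0$, depending only on $d$ and the law of $B$, such that
$$\mathbb E[\Phi(Y_{k+1})\mid\mathcal F_k]\le\begin{cases}C_0\Phi(Y_k)&\text{for every target }t_k,\\C_0&\text{if }|t_k|\le N^{-a}.\end{cases} \tag{3.8}$$

A Gaussian variable with mean $m$ and standard deviation $\varsigma$ has absolute moment of order $-2/3$ at most $C(|m|+\varsigma)^{-2/3}$. Hence, for independent copies $B_1,B_2$ of $B$ and real $q,z_1,z_2$,
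$$\mathbb E|q+B_1z_1-B_2z_2|^{-2/3}\le C(|q|+|z_1|+|z_2|)^{-2/3}.$$
Write $y=Y_k$, $t=t_k$ and $z=y-t$. The conditional mean of $|Y_{k+1,l}-h|^{-1/3}$ is then at most $C(|t_l-h|+|z_l|)^{-1/3}$. This is at most $C|y_l-h|^{-1/3}$ in general, and at most $C$ if $|t|\le N^{-a}$.

For $\Phi_0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\Phi_0(Y_{k+1})\mid\mathcal F_k]\le C\Big(\frac{(|t_1|-N^{-a})_++|z_1|}{|t_1-t_2|+|z_1|+|z_2|}\Big)^{1/3}.$$
This is at most $C$ if $|t|\le N^{-a}$. In general it is at most $C(1+\Phi_0(y))$, since $|t_1|\le|y_1|+|z_1|$ and the denominator is at least $\max(|y_1-y_2|,|z_1|)$. This proves (3.8).

Let $\phi_A$ be the density of $A$. The announced condition on $r$ is
$$32\,r\,\|\phi_A\|_\infty\,C_0\le\gamma_1/4 . \tag{3.9}$$
On $H_{k-1}$, a candidate in $\mathcal R$ has $|X_{k-1,1}-m_{k-1,1}|\ge1/4$. It therefore remains in $\mathcal R$ with conditional probability at most $32r\|\phi_A\|_\infty$.

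Put $\omega_k=\mathbb E[\Phi(Y_{k+1});H_k,X_k\in\mathcal R]$, and note that $\omega_0\le C$. Given $\mathcal F_{k-1}$, the variables $X_k$ and $Y_k$ are independent. Splitting according to whether the index was engaged at step $k-1$, and using (3.5), (3.8) and (3.9), we find
$$\omega_k\le C_0\,\mathbb E[\Phi(Y_k);H_{k-1},X_k\in\mathcal R]\le\frac{\gamma_1}4\,\omega_{k-1}+C\mu_k\qquad(1\le k\le K).$$
Hence $\omega_k\le C\mu_k$.

On $(Q^+\setminus Q^-)\cup\mathcal T$ we have $\Phi\ge c\eta^{-1/3}$, and on $Q^-$ we have $\Phi\ge w^{-1/3}$. By Markov's inequality, the exceptional probability in (i) is at most $C\eta^{1/3}N\mu_{k_0}\le Cw^{d/3}$. In (ii) it is at most $Cw^{1/3}N\mu_{k_1-1}\le Cw^{1/6}$. ∎

### 3.4. The main result

**Theorem 3.6.** Let Assumption 1 hold, and let $\delta\in(0,1)$ and $\bar c>0$. There is an admissible objective with $\bar c_1\le\bar c$, solution $(0,0)$ and value $\overline{\mathcal E}(0)=0$, and there are constants $c,C,N_0>0$, with the following property. For every $N\ge N_0$, run (2.1) with $\alpha=\beta=\infty$ from standard Gaussian initial data. Then, with probability at least $1-\delta$, there is a step $\tau$ with $|\tau-k_N|\le C$ such that:

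(a) $|m_k|\le N^{-c}$ for all $k<\tau$, and $\frac1N\sum_i(|X^i_\tau|+|Y^i_\tau|)\le N^{-c}$;

(b) $|m_k|\ge\frac12$ and $\overline{\mathcal E}(m_k)\ge\frac12$ for all $k\ge\tau$;

(c) as $k\to\infty$, all pairs $(X^i_k,Y^i_k)$ converge to one point $(x_\infty,y_\infty)$, with $|x_\infty|\ge\frac12$ and $\overline{\mathcal E}(x_\infty)\ge\frac12$.

*Remark 3.1.* The objective depends on $\delta$, $\bar c$, the dimensions and the laws of $A,B$, but not on $N$. The theorem does not cover isotropic noise, continuous time, or the case $d_2=1$ of the benchmarks in [3].

*Proof of Theorem 3.6.* We first work with (3.1) and the auxiliary process.

**Step 1: the responses stay out of $Q^+\cup\mathcal T$.** Discard the exceptional events of Propositions 3.2–3.5, whose total probability is at most $C/L_w+o(1)$. Then $G_K$ holds, $k_0<\tau\le k_1$, and some $X^i_\tau$ lies in $\mathcal D$.

The box $Q^-$ is empty at step $\tau$. If $\tau<k_1$, this is the definition of $\tau$. If $\tau=k_1$, it follows from Propositions 3.4 and 3.5(ii). The rest of $Q^+\cup\mathcal T$ is empty at step $\tau$ by Propositions 3.4 and 3.5(i). From step $\tau$ on all indices are free, so $Q^+\cup\mathcal T$ remains empty up to step $K$.

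After step $K$ the responses evolve as in Lemma 2.2. That lemma and (3.6) give
$$\mathbb E\Big[\sup_{k\ge K}\max_j|Y^j_k|;\,G_K\Big]\le CN\varrho^K\le C/N .$$
Outside a further event of probability $o(1)$, this supremum is below $N^{-a}$. Then
$$Y^j_k\notin Q^+\cup\mathcal T\qquad\text{for all }j\text{ and all }k\ge\tau. \tag{3.10}$$

**Step 2: the candidates gather in the decoy.** Let $J=G_\tau\cap\{\text{some }X^i_\tau\in\mathcal D\}$, which belongs to $\mathcal F_\tau$. For $k\ge\tau$, the point $m_k$ minimizes $f$ among the candidates. The function $f$ is negative exactly on $\{u<1\}$, where it increases with $u$. Also, the best candidate does not move. So on $J$, for every $k\ge\tau$, the point $m_k$ is a candidate closest to $e_1$, and $m_k\in\mathcal D$.

Lemma 2.2 therefore applies to $X^i_k-e_1$, conditionally on $\mathcal F_\tau$. It shows that the candidates converge to a common limit in $\mathcal D$. Put $J_k=H_k\cup(J\cap\{\tau\le k\})\in\mathcal F_k$. By (3.2), (3.6) and Lemma 2.2,
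$$\sum_{k\ge0}\mathbb E\Big[\sum_i|X^i_k-m_k|;\,J_k\Big]\le CN+C\,\mathbb E\Big[\sum_i|X^i_\tau-e_1|;\,J\Big]\le CN. \tag{3.11}$$
For the last inequality, sum (3.6) over the possible values of $\tau$.

**Step 3: the tip of the ridge is never hit.** On the event retained in Step 1, $J_k$ holds for every $k$. By Lemma 3.1(ii) and (3.10), an active pair $(X^i_{k+1},Y^j_{k+1})$ with $k+1\ge\tau$ must have $\chi(X^i_{k+1})<4N^{-a}$. Since $ap\ge6$, it then satisfies
$$3<u(X^i_{k+1})<4,\qquad|4-u(X^i_{k+1})-Y^j_{k+1,1}|\le CN^{-6}. \tag{3.12}$$
Condition on $\mathcal F_k$ and $Y^j_{k+1}$, and write $z=X^i_k-m_k$. We bound the probability of (3.12) on $J_k$ in two ways.

First, $u(m_k)\le\frac12$ or $u(m_k)\ge5$ on $J_k$. So the first condition requires $|A^i_k\odot z|\ge r$, which has probability at most $C|z|^3$.

Second, $r\,u(X^i_{k+1})$ equals one of the $2^{d_1}$ Gaussian variables $\sum_l\pm(X^i_{k+1}-e_1)_l$. Each has standard deviation at least $c|z|$. So the second condition has probability at most $CN^{-6}/|z|$.

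The geometric mean of the two bounds is $CN^{-3}|z|$. By (3.11), summing over $i,j,k$ gives a total probability of at most $C/N$.

**Step 4: conclusion.** Outside an event of probability $C/L_w+o(1)$, no pair is active at any step $k\ge\tau$. The auxiliary process is then the true process. Statements (b) and (c) follow from Step 2, Lemma 3.1(i), and Lemma 2.2 applied to the responses.

The first part of (a) is (3.2). For the second, (3.6) gives
$$\mathbb E\Big[\frac1N\sum_i(|X^i_\tau|+|Y^i_\tau|);\ G_K,\ \tau>k_0\Big]\le C\varrho^{k_0}.$$
This is bounded by a negative power of $N$, so Markov's inequality applies.

Finally, choose $\kappa\le1$ with $\kappa\sqrt{d_1d_2}/r\le\bar c$. Then choose $w$ with $C/L_w\le\delta/2$, and then $N_0$. The process $(X,\kappa Y)$ is the scheme for the objective $\mathcal E(x,y/\kappa)$, started from standard Gaussian data. This objective is admissible with $\bar c_1\le\bar c$, and it has the same envelope. ∎

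*Remark 3.2.* An archive in the spirit of [13] removes the failure. Suppose that frozen copies of the initial particles take part in every maximum and minimum. For an admissible objective with Lipschitz constant $L$, the inner maxima then underestimate $\overline{\mathcal E}$ by at most $\Delta_N=L\sup_x\min_j|Y^j_0-\bar y(x)|$. Hence $\overline{\mathcal E}(m_k)\le\min_i\overline{\mathcal E}(X^i_0)+\Delta_N$ for all $k$. The right side tends to the optimal value in probability as $N\to\infty$.

## 4. Finite weight parameters

Polynomially large weight parameters already produce the departure. Here we prove persistence only on a finite horizon.

**Theorem 4.1.** For the objective and initial data of Theorem 3.6, and after adjusting $c$ and $N_0$, there are $c_1,C_1>0$ with the following property. Let $N\ge N_0$, let $N^{C_1}\le\alpha,\beta<\infty$, and put $T=\lfloor c_1\log\min(\alpha,\beta)\rfloor$. With probability at least $1-\delta$, there is a step $\tau\le T/2$ with $|\tau-k_N|\le C$ such that (a) holds, and (b) holds for $\tau\le k\le T$.

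*Proof.* We work in the coordinates of (3.1), and constants may now depend on $w$. We couple the run with the zero-temperature run $Z_k=(X^i_k,Y^i_k)_i$ that has the same initial data and multipliers. Put $M=Ne^T$. We first show that the values compared by the zero-temperature run are well separated.

At each point, $\mathcal E$ equals one of finitely many rational functions, with denominator between $1$ and $(1+|x|)(1+|y|^p)$ at that point. Each of these functions depends on both $x$ and $y$. This is clear for the pieces of $f-g$. A piece $f+\chi^p\pm\Lambda(y_l-\chi)$ depends on $y_l$. It depends on $x$ through $\Lambda$ if $\Lambda$ is nonconstant, and through $f$ if $\Lambda$ and $\chi$ are both constant. In the remaining case $f$ is not a polynomial, while the other terms are.

Consequently, for $(i,j)\ne(i',j')$, the numerator of $\mathcal E(X^i_k,Y^j_k)-\mathcal E(X^{i'}_k,Y^{j'}_k)$ is of the form $P(Z_k)$. Here $P$ is a nonzero polynomial in the coordinates of at most four particles, taken from a fixed finite family. Let $D$ bound the degrees in this family.

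Given $\mathcal F_k$, the value $P(Z_{k+1})$ is a polynomial $q$ of degree at most $D$ in boundedly many multipliers. When all multipliers equal $1$, it takes the value $P(Z_k)$. By equivalence of norms in finite dimension, $\|q\|_{L^2}\ge c|P(Z_k)|$.

The Carbery–Wright inequality [5] states that $\mathbb P(|q|\le z\|q\|_{L^2})\le CDz^{1/D}$ for a nonzero polynomial of degree at most $D$ in Gaussian variables. It yields
$$\mathbb E\big[|P(Z_{k+1})|^{-1/(2D)}\mid\mathcal F_k\big]\le C|P(Z_k)|^{-1/(2D)},\qquad\text{and so}\qquad\mathbb E|P(Z_k)|^{-1/(2D)}\le C^{k+1}.$$
By a union bound, with probability $1-o(1)$ all the numerators up to step $T$ have modulus at least $M^{-C}$.

On the event retained in the proof of Theorem 3.6, all consensus points have maximum norm at most $2$. All coordinates are therefore dominated by processes like $U$, whose means are bounded. Outside a further event of probability $o(1)$, all positions and multipliers up to step $T$ have norm at most $M^2$. Hence there is $C_2$ such that, at each step $k\le T$, the $N^2$ values $\mathcal E(X^i_k,Y^j_k)$ differ pairwise by at least $M^{1-C_2}$. These estimates are uniform in $T$.

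Take $c_1=1/(2C_2)$. Take $C_1\ge2C_2$ so large that $T\ge2k_1$. Then $\min(\alpha,\beta)\ge M^{C_2}$.

Let $D_k$ be the largest distance between corresponding particles of the two runs, and suppose that $D_k\le e^{-M/4}$. The values in the finite-temperature run then have the same order, with gaps at least $\frac12M^{1-C_2}$. Each nonoptimal response has weight at most $e^{-M/2}$. So corresponding targets differ by at most $D_k+e^{-M/3}$.

The same argument, applied to the values $\mathcal E(X^i_k,t^i_k)$, gives the same bound for the two points $m_k$. By (2.1),
$$D_{k+1}\le3M^2(D_k+e^{-M/3}).$$
Since $D_0=0$ and $T\le\log M$, induction gives $D_k+e^{-M/3}\le(4M^2)^ke^{-M/3}\le e^{-M/4}$ for all $k\le T$.

This transfers (a), with a smaller $c$. For $\tau\le k\le T$, the zero-temperature consensus point lies in $\mathcal D$. The finite-temperature one therefore lies in $\{u\le1\}$, which gives (b). The total exceptional probability is at most $\delta/2+o(1)$. ∎

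## Appendix

*Proof of Proposition 3.2.* Call an index *regular at step $k$* if all entries of its multipliers before step $k$ have modulus at most $\log N$ and if, for all $j\le k$ and all $l$,
$$e^{v_1j}|\widetilde X_{j,l}|,\ \ e^{v_2j}|\widetilde Y_{j,l}|\in[N^{-b},N^b],\qquad|\widetilde X_{j,1}|\le\tfrac14 .$$
Take $k=K=O(\log N)$. The bound on the multipliers holds with probability $1-o(1)$. So do the two-sided bounds, by Kolmogorov's maximal inequality applied to the logarithms. The last bound holds with probability at least $c$, by Lemma 2.1. Regularity is independent across indices. So with probability $1-o(1)$, at least $cN$ indices are regular at step $K$, and hence at all earlier steps.

Let $k\le K$, and consider an index that is regular at step $k$. On $H_{k-1}$, (2.1) and (3.2) give
$$\Big|\frac{X_{k,l}}{\widetilde X_{k,l}}-1\Big|=\Big|\sum_{j<k}\frac{(1-A_{j,l})\,m_{j,l}}{\widetilde X_{j+1,l}}\Big|\le CK(\log N)N^{b-a}\le\frac14 .$$
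In particular $|X_{k,1}|<\frac12$, so $X_k\notin\mathcal R$. On $G_k$ the index is therefore free at every step $j\le k$. The same computation then gives $|Y_{k,l}/\widetilde Y_{k,l}-1|\le\frac14$. Consequently, on $G_k$,
$$|n_{k,l}|\le\epsilon^Y_k\le|Y_{k,l}-n_{k,l}|\le2N^{3b}\epsilon^Y_k .$$

It follows that $|Y_{k+1,l}|\le\epsilon^Y_{k+1}/d$ whenever $B_{k,l}$ lies in a certain $\mathcal F_k$-measurable subinterval of $[-2,2]$, of length at least $cN^{-3b}$. Thus
$$\mathbb P(|Y_{k+1}|\le\epsilon^Y_{k+1}\mid\mathcal F_k)\ge cN^{-3bd}\ge cN^{-1/2}\qquad\text{on }G_k .$$
In the same way, $\mathbb P(|X_{k+1}|\le\epsilon^X_{k+1}\mid\mathcal F_k)\ge cN^{-1/2}$ on $H_k$.

Suppose that $G_k$ holds and that at least $cN$ indices are regular at step $k$. By conditional independence, $G_{k+1}$ then fails with conditional probability at most $2e^{-c\sqrt N}$.

At step $0$, each particle has norm at most $N^{-a}$ with probability at least $cN^{-1/3}$. So $\mathbb P(G_0)=1-o(1)$. Summing over $k<K$ completes the proof. ∎
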